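\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Gm}{\Gamma_{\max}}
\newcommand{\mA}{{\bf A}}\newcommand{\mB}{{\bf B}}\newcommand{\mC}{{\bf C}}
\newcommand{\mD}{{\bf D}}\newcommand{\mE}{{\bf E}}\newcommand{\mH}{{\bf H}}
\newcommand{\mI}{{\bf I}}\newcommand{\mM}{{\bf M}}\newcommand{\mP}{{\bf P}}
\newcommand{\mR}{{\bf R}}\newcommand{\mS}{{\bf S}}\newcommand{\mU}{{\bf U}}
\newcommand{\mW}{{\bf W}}\newcommand{\mY}{{\bf Y}}\newcommand{\mZ}{{\bf Z}}
\newcommand{\mSig}{{\boldsymbol\Sigma}}
\newcommand{\ve}{{\bf e}}\newcommand{\vf}{{\bf f}}\newcommand{\vg}{{\bf g}}
\newcommand{\vh}{{\bf h}}\newcommand{\vp}{{\bf p}}\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}\newcommand{\vx}{{\bf x}}
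\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}\newcommand{\cS}{\mathcal S}\newcommand{\cQ}{\mathcal Q}

\begin{document}
\title{Global Sum-Rate/CRB Beamforming in ISAC Systems: Polynomial Time for a Fixed Number of Users and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the worst-case cost of globally optimizing a weighted combination of the sum rate of $K$ single-antenna users and the extended-target Cram\'er-Rao bound under a total power budget. The best guarantee known to us, due to Wu, Wang, Liu, and Liu, is about $(2K\Gm/\epsilon)^K$ branch and bound iterations, where $\epsilon$ is the additive error and $\Gm$ is the largest signal-to-noise ratio. Even for fixed $K$, this is exponential in the input length $\ell$. We prove three results for rational inputs. First, an $\epsilon$-optimal solution can be found in $(K\kappa\Lambda)^{O(K)}\ell^{O(1)}$ bit operations. Here $\Lambda$ is logarithmic in $1/\epsilon$, $\Gm$, and the other data, and $\kappa\le1+\Gm$ is bounded whenever the normalized sensing weight is bounded away from zero. Second, $(2+K/r^2)^{O(r^2)}\ell^{O(1)}$ bit operations also suffice, where $r$ is the rank of the channel matrix. Thus $\epsilon$ and $\Gm$ can be removed from the exponential factor altogether. Third, under the exponential time hypothesis, the first exponent is optimal up to a factor $O(\log K)$, and the second is optimal, as a function of $r$, up to a constant factor.
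\end{abstract}

\section{Introduction}
Integrated sensing and communication (ISAC) lets a base station (BS) use one waveform both to deliver data and to probe its surroundings. The two tasks compete for power and for spatial directions, and the transmit beamformers decide how these resources are shared.

When sensing is measured by the Cram\'er-Rao bound (CRB), the difficulty of the design depends on the communication metric. If every user has a fixed signal-to-interference-plus-noise ratio (SINR) target, a tight semidefinite relaxation is available \cite{crb}. If the sum rate is optimized, the SINRs become variables and convexity is lost. Wu, Wang, Liu, and Liu \cite{wu} gave a global branch and bound (B\&B) algorithm for the latter problem. Their main result \cite[Theorem 2]{wu} is that, for $K$ users with largest signal-to-noise ratio (SNR) $\Gm$, an $\epsilon$-optimal solution is returned within
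\begin{equation}\label{old}
\left\lceil\left(\frac{2\Gm}{e^{\epsilon/K}-1}\right)^{K}\right\rceil+1\approx\left(\frac{2K\Gm}{\epsilon}\right)^K
\end{equation}
iterations. Each further digit of accuracy, and each further 10 dB of SNR, multiplies this bound by about $10^K$.

This paper shows that neither kind of growth is inherent in the problem, and examines how much of the growth in the numbers of users and antennas is.

\subsection{Related Works}
\textbf{Global algorithms.} Polyblock methods \cite{lzc} and B\&B methods \cite{rossi,mmp} for the sum rate successively refine outer approximations of the problem. Bounds with second-order error typically turn $\epsilon^{-K}$ into $\epsilon^{-K/2}$, as in low-rank nonconvex quadratic programming \cite{vavasis}, and this is still exponential in the number of digits. For the sum-rate/CRB problem, the recent papers \cite{fang,zhao} refer to the B\&B approach of \cite{wu} as the global method, and we know of no improvement of \eqref{old}. The classical NP-hardness results \cite{luo} concern interference channels, rather than one BS with a total power budget.

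\textbf{Local algorithms and solution structure.} The weighted minimum mean-square error (WMMSE) method \cite{chris,shi} finds stationary points; see \cite{shao} for its convergence rate. Optimal beamformers are described by few parameters in communication systems \cite{bbo} and in several ISAC models \cite{fang,attiah}. For extended targets and fixed SINRs, Zhao \emph{et al.} \cite{zhao} reduce the problem to the span of the channels. Section III combines such a reduction with the WMMSE identity and the homogenization used in \cite{rwmmse}.

\textbf{Tools from other areas.} We use standard algorithms of real algebraic geometry \cite{renegar,bpr}. Applying them to a polynomial approximant is a known strategy; see, e.g., \cite{sst}. Our bound on the number of served users follows Davies' argument for quantum measurements \cite{davies}. Our reduction uses the quadratic integrality penalty of \cite{sahni} and the grouping of variables in \cite{pw}.

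\subsection{Our Contributions}
Let $N_t$ be the number of transmit antennas, $P_T$ the power budget, and $\rho>0$ the sensing weight. The data and $\epsilon\in(0,1)$ are rational, with total bit length $\ell$. Define
\begin{equation}\label{param}
\kappa=1+\min\Big\{\Gm,\frac{P_T}{\rho N_t}\Big\},\qquad
\Lambda=\log\frac{3K(1+\Gm)(1+\rho N_t^2/P_T)}{\epsilon}.
\end{equation}
Our results need no genericity or conditioning assumption on the channels.
\begin{itemize}
\item We find an $\epsilon$-optimal solution in $(K\kappa\Lambda)^{O(K)}\ell^{O(1)}$ bit operations (Theorem \ref{t1}). The exponent stays linear in $K$, while $1/\epsilon$ in \eqref{old} is replaced by its logarithm. So is $\Gm$ if $\rho N_t/P_T$ is bounded below. The key step is a bound on the radius of analyticity of a reduced objective that is unaffected by weak users and nearly dependent channels.
\item We also find such a solution in $(2+K/r^2)^{O(r^2)}\ell^{O(1)}$ bit operations, where $r\le\min\{K,N_t\}$ is the channel rank (Theorem \ref{t2}). This is at most $2^{O(K^2)}\ell^{O(1)}$, so the problem is fixed-parameter tractable in $K$.
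\item We show that the problem is NP-hard when $\epsilon$ is part of the input. Under the exponential time hypothesis (ETH), we rule out running times $2^{o(K+N_t^2)}\ell^{O(1)}$ and $f(N_t)\ell^{o(N_t^2)}$ (Theorem \ref{t3}).
\end{itemize}
The improvement is asymptotic. The constants in our exponents are not optimized, and \eqref{old} can be smaller at coarse accuracy and moderate SNR. We make no claim about practical running times.

\subsection{Organization and Notations}
Section II states the problem, and Section III reduces it to at most $2K+1$ parameters. Sections IV and V present the two algorithms, Section VI gives the lower bounds, and Section VII concludes. Proofs are in the appendices.

\emph{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\oplus$ is an orthogonal direct sum, and $[K]=\{1,\dots,K\}$. Logarithms are natural. All constants in $O(\cdot)$ are absolute.

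\section{System Model and Problem Formulation}
\subsection{System Model}
We use the model of \cite{crb,wu}. User $k$ has one antenna, a nonzero channel $\vh_k\in\mathbb C^{N_t}$, and noise variance $\sigma_C^2>0$. The BS applies communication beamformers $\mW=[\vw_1,\dots,\vw_K]$ and a sensing beamformer $\mW_A\in\mathbb C^{N_t\times N_t}$ to orthogonal streams. The transmit covariance and the SINRs are
\[
\mR=\mW\mW^H+\mW_A\mW_A^H,\qquad
\gamma_k=\frac{|\vh_k^H\vw_k|^2}{\vh_k^H\mR\vh_k-|\vh_k^H\vw_k|^2+\sigma_C^2}.
\]
The CRB for the response matrix of an extended target is proportional to $\tr(\mR^{-1})$.

\subsection{Problem Formulation}
The problem of \cite{wu} is
\begin{equation}\label{P}
U^*=\min_{\mW,\mW_A}\Big\{-\sum_{k\in[K]}\log(1+\gamma_k)+\rho\tr(\mR^{-1})\ :\ \tr(\mR)\le P_T\Big\}.
\end{equation}
A feasible point is \emph{$\epsilon$-optimal} if its objective value is at most $U^*+\epsilon$. We may take $\epsilon$ to be a power of $1/2$, so that it contributes $O(\log(1/\epsilon))$ bits to $\ell$. Throughout,
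\[
\nu=\sigma_C^2/P_T,\quad \beta=\rho/P_T,\quad \Gm=\max_k\|\vh_k\|^2/\nu,\quad r=\operatorname{rank}[\vh_1,\dots,\vh_K].
\]

\section{Theoretical Properties of the Optimal Solution}
In this section, we construct a low-dimensional family of feasible points that contains an optimal one.

\subsection{A Homogeneous Reformulation}
On the convex set $\cC=\{(\mR,\mW):\mR\succ0,\ \mR\succeq\mW\mW^H\}$, let $T_k(\mR)=\vh_k^H\mR\vh_k+\nu\tr(\mR)$ and
\[
F(\mR,\mW)=\sum_{k\in[K]}\log\Big(1-\frac{|\vh_k^H\vw_k|^2}{T_k(\mR)}\Big)+\beta\tr(\mR)\tr(\mR^{-1}).
\]
The function $F$ is invariant under $(\mR,\mW)\mapsto(s\mR,\sqrt s\,\mW)$, and it equals the objective of \eqref{P} when $\tr(\mR)=P_T$. Since scaling up to full power improves that objective, $U^*=\min_{\cC}F$. We continue to write the $k$-th summand as $-\log(1+\gamma_k)$, where $0\le\gamma_k\le\Gm$.

For $\cA\subseteq[K]$, let $U_\cA$ be the minimum of $F$ subject to $\vw_k=0$ for $k\notin\cA$. It is attained, since the sublevel sets with $\tr(\mR)=1$ are compact. Moreover, $U_\cA\le U_\emptyset=F(\mI,0)=\beta N_t^2$.

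\begin{definition}
A point attaining $U_\cA$ is \emph{$\cA$-optimal} if $\tr(\mR)=1$ and $\vh_k^H\vw_k>0$ for all $k\in\cA$.
\end{definition}

For positive numbers $a_k,\omega_k$, $k\in\cA$, define the WMMSE function
\begin{equation}\label{J}
J=\sum_{k\in\cA}\Big[\omega_k-2\sqrt{a_k\omega_k}\re(\vh_k^H\vw_k)+a_kT_k(\mR)-\log\omega_k-1\Big]+\beta\tr(\mR)\tr(\mR^{-1}).
\end{equation}
With $u_k=\sqrt{a_k/\omega_k}$, the bracket is $\omega_k(1-2u_k\re(\vh_k^H\vw_k)+u_k^2T_k)-\log\omega_k-1$. Minimizing over $u_k$ and then $\omega_k$ shows that $J\ge F$ on $\cC$. Equality holds if $\vw_k=0$ outside $\cA$ and
\begin{equation}\label{match}
\vh_k^H\vw_k>0,\qquad a_k=\gamma_k/T_k(\mR),\qquad \omega_k=1+\gamma_k,\qquad k\in\cA.
\end{equation}

\subsection{A Family of Convex Subproblems}
Let $\cA\ne\emptyset$ and $n=2|\cA|+1$. We add a parameter $\mu>0$ and use the coordinates
\[
\vx=\big((\log\nu a_k)_{k\in\cA},\ (\log\omega_k)_{k\in\cA},\ \log\mu\big)\in\mathbb R^n.
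\]
Consider the convex problem
\begin{equation}\label{G}
\min_{\cC}\ G:=\mu\tr(\mR)+\beta\tr(\mR^{-1})+\sum_{k\in\cA}\big[a_k\vh_k^H\mR\vh_k-2\sqrt{a_k\omega_k}\re(\vh_k^H\vw_k)\big].
\end{equation}
On $\cS=\operatorname{span}\{\vh_k:k\in\cA\}$, define the positive definite operators
\[
\mA=\mu\mI+\sum_{k\in\cA}a_k\vh_k\vh_k^H,\qquad \mD=\sum_{k\in\cA}a_k\omega_k\vh_k\vh_k^H.
\]

\begin{lemma}\label{l1}
There is a unique $\mM\succ0$ on $\cS$ such that
\begin{equation}\label{M}
\mM+\beta(\mM\mD^{-1}\mM)^2=\mA.
\end{equation}
Problem \eqref{G} is solved by
\begin{equation}\label{sol}
\mR(\vx)=\mM^{-1}\mD\mM^{-1}\oplus\sqrt{\beta/\mu}\,\mI_{\cS^\perp},\qquad
\vw_k(\vx)=\sqrt{a_k\omega_k}\,\mM^{-1}\vh_k,\quad k\in\cA,
\end{equation}
with $\vw_k(\vx)=0$ for $k\notin\cA$. All its solutions have the same $\mR$ and the same $\vh_k^H\vw_k$, $k\in\cA$. For rational $\vx$, the point \eqref{sol} can be computed within $2^{-p}$ in time polynomial in $\ell$, $p$, $\|\vx\|_\infty$, and the bit length of $\vx$.
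\end{lemma}
\begin{proof}See Appendix A.\end{proof}

The \emph{reduced objective} $\Psi_\cA(\vx)$ is the value of \eqref{J} at the point \eqref{sol}. It satisfies
\begin{equation}\label{upper}
\Psi_\cA(\vx)\ge F(\mR(\vx),\mW(\vx))\ge U^*.
\end{equation}

\begin{lemma}\label{l2}
(a) Let $\cA\neq\emptyset$ and let $(\mR,\mW)$ be $\cA$-optimal. Define $\vx^*$ by \eqref{match} and
\begin{equation}\label{mu}
\mu=\nu\sum_{k\in\cA}a_k+\beta\tr(\mR^{-1}).
\end{equation}
Then $(\mR(\vx^*),\mW(\vx^*))$ is $\cA$-optimal, with the same covariance and SINRs as $(\mR,\mW)$, and $\Psi_\cA(\vx^*)=U_\cA$. In addition,
\begin{equation}\label{chi}
\mu\le e^\Lambda,\qquad \sqrt{\beta/\mu}\,\|\mR^{-1}\|\le\chi:=2K\kappa\Lambda.
\end{equation}
(b) There is a set $\cA$ with $U_\cA\le U^*+\epsilon/2$ that either is empty or has an $\cA$-optimal point with $\vx^*\in[-\Lambda,\Lambda]^n$.

\noindent(c) There is a set $\cA$ with $|\cA|\le r^2$ and $U_\cA=U^*$ that has an $\cA$-optimal point.
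\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\emph{Recovering beamformers:} Both algorithms below select either $(\mI,0)$ or a point \eqref{sol}, with $F\le\beta N_t^2+1$. We scale it to full power and set $\mW_A=(\mR-\mW\mW^H)^{1/2}$, which is a multiple of a rational projector. Since $\beta\tr(\mR)\tr(\mR^{-1})\le\beta N_t^2+1+K\Gm$, the smallest eigenvalue of the scaled $\mR$ is at least $2^{-\ell^{O(1)}}$. The objective of \eqref{P} is therefore $2^{\ell^{O(1)}}$-Lipschitz within distance $2^{-\ell^{O(1)}}$ of $(\mW,\mW_A)$. Shrinking the beamformers slightly and rounding them to $\ell^{O(1)}$ bits gives a rational feasible point, at a loss of at most $\epsilon/100$.

\section{Proposed Polynomial Approximation Algorithm}
A relaxation of fixed order needs boxes that shrink as a power of $\epsilon$. We instead approximate $\Psi_\cA$ by polynomials of degree $O(\Lambda)$ on much larger boxes.

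\subsection{Analyticity of the Reduced Objective}
The implicit function theorem shows that $\Psi_\cA$ is analytic. A direct estimate of the radius, however, deteriorates with the condition number of $\mD$, which can be arbitrarily large. The next lemma avoids this dependence.

\begin{lemma}\label{l3}
There is an absolute constant $c>0$ with the following property. For every $\vx^*$ as in Lemma \ref{l2}(a), the function $\Psi_\cA$ extends holomorphically to
\[
\{\vx\in\mathbb C^n:\|\vx-\vx^*\|_\infty<\delta\},\qquad \delta=c/(K\chi^6),
\]
and the extension has modulus $O(e^\Lambda)$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\subsection{Proposed Algorithm}
Algorithm \ref{alg} uses the tolerance $\eta=\epsilon/100$ and the degree $d=\lceil c'\Lambda\rceil$, where $c'$ is a sufficiently large absolute constant. In it, $\Lambda$ is rounded up and $\delta$ is rounded down to a power of two, each within a constant factor.

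\begin{algorithm}[h]
\caption{Polynomial Approximation Algorithm for Problem \eqref{P}}\label{alg}
\begin{algorithmic}[1]
\STATE Start the candidate list with $(\mI,0)$, whose score is $\beta N_t^2$.
\FOR{each nonempty $\cA\subseteq[K]$ and each cube $\cQ$ in a regular cover of $[-\Lambda,\Lambda]^n$ by cubes of half-width $\delta/4$}
\STATE \emph{Sample:} Using \eqref{G}, evaluate $\Psi_\cA$ within $\eta$ on the uniform grid in $\cQ$ with $2nd^2+1$ points per side.
\STATE \emph{Fit:} By linear programming, find a polynomial $\pi$ of total degree at most $d$ with the least maximum deviation from the samples.
\STATE \emph{Minimize:} Find a rational $\hat\vx\in\cQ$ with $\pi(\hat\vx)\le\min_\cQ\pi+\eta$.
\STATE Add $(\mR(\hat\vx),\mW(\hat\vx))$ to the list. Its score is $\Psi_\cA(\hat\vx)$, computed within $\eta$.
\ENDFOR
\STATE Return the beamformers recovered from a candidate of least score.
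\end{algorithmic}
\end{algorithm}

The fit has to be accurate only on a cube containing $\vx^*$. A poor fit elsewhere is harmless, by \eqref{upper}. Line 5 relies on the following result.

\begin{fact}[\cite{renegar,bpr}]\label{f1}
The solvability of $s$ polynomial inequalities of degree at most $d\ge2$ in $n$ real variables, with integer coefficients of $b$ bits, can be decided in $(sd)^{O(n)}b^{O(1)}$ bit operations.
\end{fact}

\subsection{Global Optimality of Proposed Algorithm}
\begin{theorem}\label{t1}
For every rational instance of \eqref{P} and every rational $\epsilon\in(0,1)$, Algorithm \ref{alg} returns an $\epsilon$-optimal solution. It solves $(K\kappa\Lambda)^{O(K)}$ convex subproblems and uses
\[
(K\kappa\Lambda)^{O(K)}\,\ell^{O(1)}
\]
bit operations in total, where $\kappa$ and $\Lambda$ are given in \eqref{param}.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

For example, suppose that $\rho N_t/P_T\ge K^{-O(1)}$ and $\ell\le K^{O(1)}$. Then the cost is $2^{O(K\log K)}$ even if $\Gm$ and $1/\epsilon$ are both $2^{K^j}$ for a fixed $j\ge1$. The bound \eqref{old} is then $2^{\Theta(K^{j+1})}$.

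\section{An Algebraic Algorithm for Few Users or Few Antennas}
We now remove $\kappa$ and $\Lambda$ from the exponential factor, at the price of an exponent quadratic in $r$. Although $F$ contains logarithms, conditions \eqref{match}, \eqref{M}, \eqref{sol}, \eqref{mu}, and $\tr(\mR)=1$ are algebraic. Appendix E shows that $F$ is constant on each connected component of their solution set, so one point per component is enough.

\begin{fact}[{\cite[Section 12.6]{bpr}}]\label{f2}
Given a polynomial of degree at most $d\ge2$ in $n$ real variables with integer coefficients of $b$ bits, one can compute $d^{O(n)}$ real zeros that meet every connected component of its real zero set in $d^{O(n)}b^{O(1)}$ bit operations. Each is given by a real univariate representation of degree $d^{O(n)}$ and bit size $bd^{O(n)}$.
\end{fact}

The algorithm applies Fact \ref{f2} to the above conditions for every nonempty $\cA$ with $|\cA|\le r^2$. It evaluates $F$ within $\epsilon/4$ at all the points found and at $(\mI,0)$, and recovers beamformers from the best one.

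\begin{theorem}\label{t2}
For every rational instance of \eqref{P} and every rational $\epsilon\in(0,1)$, this algorithm returns an $\epsilon$-optimal solution in
\[
(2+K/r^2)^{O(r^2)}\,\ell^{O(1)}
\]
bit operations. In particular, its cost is at most $2^{O(K^2)}\ell^{O(1)}$, at most $2^{O(K+N_t^2)}\ell^{O(1)}$, and at most $\ell^{O(N_t^2)}$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\section{Complexity Lower Bounds}
The ETH asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$ \cite{ipz}.

\begin{theorem}\label{t3}
Finding an $\epsilon$-optimal solution of \eqref{P}, with $\epsilon$ and $\rho$ part of the binary input, is NP-hard even if $\Gm\le1$. Under the ETH, no deterministic algorithm solves all such instances in any of the following times:
\begin{enumerate}
\item[(a)] $2^{o(K+N_t^2)}\ell^{O(1)}$;
\item[(b)] $(K\kappa\Lambda)^{o(K/\log K)}\ell^{O(1)}$;
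\item[(c)] $f(N_t)\,\ell^{o(N_t^2)}$, for any function $f$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix F.\end{proof}

Part (b) nearly matches Theorem \ref{t1}, and parts (a) and (c) match the last two bounds in Theorem \ref{t2}. In the reduction, a large sensing weight forces a nearly isotropic covariance, and the off-diagonal entries of this covariance encode $\Theta(N_t^2)$ discrete choices. The hard instances have $K=\Omega(N_t^2)$, and $\rho$ and $1/\epsilon$ are exponential in the size of the encoded instance. The theorem says nothing about constant accuracy.

\section{Conclusion}
We have shown that the sum-rate/CRB problem can be solved globally in polynomial time when the number of users or of transmit antennas is fixed. The accuracy and the SNR then enter only through their numbers of digits. Under the ETH, the exponential growth in $K$ and in $N_t^2$ is unavoidable. We have not removed $\kappa$ from Theorem \ref{t1}, which matters when the SNR is high and the sensing weight is very small. It also remains open whether $2^{O(K)}\ell^{O(1)}$ operations suffice for all instances.

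\appendices
\section{Proof of Lemma \ref{l1}}
Maximize $-\tr(\mD\mM^{-1})+2\sqrt\beta\tr((\mA-\mM)^{1/2})$ over $0\prec\mM\preceq\mA$. A maximizer exists, because the function tends to $-\infty$ as $\mM$ becomes singular. If $\mA-\mM$ were singular there, replacing $\mM$ by $(1-t)\mM$ would raise the second term by at least a multiple of $\sqrt t$ and lower the first by at most a multiple of $t$. Hence the maximizer is interior. It satisfies $\mM^{-1}\mD\mM^{-1}=\sqrt\beta(\mA-\mM)^{-1/2}$, which gives \eqref{M}.

Take any positive definite solution of \eqref{M}, extend it by zero on $\cS^\perp$, and define $(\mR,\mW)$ by \eqref{sol}. Then $\mW\mW^H=\mM^{-1}\mD\mM^{-1}\oplus0$, so $(\mR,\mW)\in\cC$ and $\mM(\mR-\mW\mW^H)=0$. Also, $\mu\mI+\sum_{k\in\cA}a_k\vh_k\vh_k^H=\mM+\beta\mR^{-2}$ on the whole space. Completing squares gives, for $(\mR',\mW')\in\cC$,
\begin{align}
G(\mR',\mW')-G(\mR,\mW)={}&\beta\|\mR'^{-1/2}(\mR'-\mR)\mR^{-1}\|_F^2+\|\mM^{1/2}(\mW'-\mW)\|_F^2\nonumber\\
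&+\tr\big(\mM(\mR'-\mW'\mW'^H)\big).\label{square}
\end{align}
All three terms are nonnegative. This proves optimality, and the uniqueness of $\mR$ and of the projection of $\mW$ onto $\cS$. Since $\mM=\mA-\beta\mR^{-2}$ on $\cS$, it is unique as well.

For the last claim, ``poly'' denotes a polynomial in the listed quantities. The inequality $\beta\mR^{-2}\preceq\|\mA\|\mI$ gives $\mR\succeq2^{-\rm poly}\mI$. The inequality $\mu\tr(\mR)-2\sqrt{\tr(\mD)\tr(\mR)}\le G(\mI,0)$ gives $\mR\preceq2^{\rm poly}\mI$. The channels are rational, so $\mD\succeq2^{-\rm poly}\mI$ on $\cS$, and the same holds for $\mM$ because $\mM\mR\mM=\mD$. Restrict \eqref{G} by these bounds on $\mR$, relaxed by a factor of two. The ellipsoid method \cite{gls} then finds a feasible point with objective error $2^{-\rm poly}$ in polynomial time. By \eqref{square}, projecting its beamformers onto $\cS$ gives \eqref{sol} to the required precision. The same bounds allow $\Psi_\cA(\vx)$ to be evaluated in polynomial time.

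\section{Proof of Lemma \ref{l2}}
(a) Fix the parameters at $\vx^*$. The function $J$ does not involve the beamformers outside $\cA$, so $J\ge U_\cA$ on $\cC$, with equality at $(\mR,\mW)$. Thus $(\mR,\mW)$ satisfies the first-order optimality condition for $J$ on the convex set $\cC$. By \eqref{mu} and $\tr(\mR)=1$, the gradients of $J$ and $G$ coincide there. Since $G$ is convex, $(\mR,\mW)$ solves \eqref{G}, and Lemma \ref{l1} gives the first assertions.

Put $\zeta=K\log(1+\Gm)/\beta$. From $U_\cA\le\beta N_t^2$ we get $\tr(\mR^{-1})\le N_t^2+\zeta$. From $\nu(1+\gamma_k)\le T_k\le\nu(1+\Gm)$ we get
\begin{equation}\label{arange}
\gamma_k/(1+\Gm)\le\nu a_k\le1.
\end{equation}
Hence $\mu\le K+\beta N_t^2+K\Gm\le e^\Lambda$.

We bound $\sqrt{\beta/\mu}\,\|\mR^{-1}\|$ in two ways. First,
\[
\beta\|\mR^{-1}\|^2\le\|\mA\|\le\mu+\Gm\nu\sum_{k\in\cA}a_k\le\mu(1+\Gm).
\]
Second, the eigenvalues $\lambda_i$ of $\mR$ satisfy $\sum_i(\lambda_i^{-1}-2N_t+N_t^2\lambda_i)\le\zeta$, and each summand is nonnegative. So $\|\mR^{-1}\|\le2N_t+\zeta$, while $\mu\ge\beta N_t^2$. Therefore
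\[
\sqrt{\beta/\mu}\,\|\mR^{-1}\|\le\min\{\sqrt{1+\Gm},\ 2+\zeta/N_t\}\le2K\kappa\Lambda.
\]

(b) Let $\tau=\epsilon/(2K)$, and let $\cA$ minimize $U_\cA+\tau|\cA|$. Then $U_\cA\le U^*+\epsilon/2$. At a point attaining $U_\cA$, setting $\vw_k=0$ while keeping $\mR$ raises $F$ by exactly $\log(1+\gamma_k)$. The choice of $\cA$ forces $\gamma_k\ge\log(1+\gamma_k)\ge\tau$ for $k\in\cA$. After scaling and phase rotations, the point is $\cA$-optimal. If $\cA\ne\emptyset$, then \eqref{arange}, $1\le\omega_k\le1+\Gm$, and $\nu a_k\le\mu\le e^\Lambda$ give $\|\vx^*\|_\infty\le\Lambda$.

(c) Take a smallest $\cA$ with $U_\cA=U^*$. As in (b), it has an $\cA$-optimal point, and by (a) we may assume $\vw_k\in\cS$. The matrices $\vw_k\vw_k^H$ then lie in a real space of dimension at most $r^2$. If $|\cA|>r^2$, there is a nontrivial real relation $\sum_{k\in\cA}c_k\vw_k\vw_k^H=0$, whose coefficients must take both signs. Replace $\vw_k$ by $\sqrt{1+tc_k}\,\vw_k$ and keep $\mR$. The point stays in $\cC$ on the compact interval where all $1+tc_k\ge0$, and $F$ is concave in $t$ there. So an endpoint is also optimal. It serves fewer users, a contradiction.

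\section{Proof of Lemma \ref{l3}}
All operators in this appendix act on $\cS$, which has dimension at most $K$, and sums over $k$ run over $\cA$. Symbols without an argument refer to $\vx^*$.

\emph{Step 1: Normalization.} Put
\[
\theta=\sqrt{\mu\beta},\quad \mS=\mR^{1/2}\mM\mR^{1/2},\quad \mC=\beta\mR^{-1},\quad \vp_k=\sqrt{a_k}\,\mR^{1/2}\vh_k.
\]
Equation \eqref{M} and the identity $\mM\mR\mM=\mD$ become
\begin{equation}\label{SC}
\mS+\mC=\mu\mR+\sum_k\vp_k\vp_k^H,\qquad \mS^2=\sum_k\omega_k\vp_k\vp_k^H.
\end{equation}
The matrix $\mS+\mC$ dominates both $\mu\mR$ and $\beta\mR^{-1}$, hence also their mean. Together with \eqref{chi}, this gives
\begin{equation}\label{theta}
\mS+\mC\succeq\theta\mI,\qquad\|\mC\|\le\chi\theta.
\end{equation}
By \eqref{match} and the second identity in \eqref{SC},
\begin{equation}\label{cancel}
\|\vp_k\|^2\le\gamma_k\le\omega_k,\qquad\|\mS^{-1}\vp_k\|^2\le1/\omega_k.
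\end{equation}
In particular, $\|\mS^{-1}\vp_k\vp_k^H\|_F\le1$, however ill-conditioned $\mS$ may be.

\emph{Step 2: The linearized equation.} Let $\cL$ be the inverse of the map $\mZ\mapsto\mS^{-1}\mZ+\mZ\mS^{-1}$ on complex matrices. In an eigenbasis of $\mS$, with eigenvalues $s_i$, it multiplies entry $(i,j)$ by $s_is_j/(s_i+s_j)$. Define $\cH(\mU)=\cL(\mU)+\mU\mC+\mC\mU$. This operator is self-adjoint for the Frobenius inner product, with quadratic form
\[
Q=\sum_{i,j}\frac{s_is_j}{s_i+s_j}|U_{ij}|^2+\|\mC^{1/2}\mU\|_F^2+\|\mU\mC^{1/2}\|_F^2.
\]
Let $\mP$ project onto the eigenvectors of $\mS$ with $s_i>\theta/2$. By \eqref{theta}, every vector $\vv$ satisfies
\[
\tfrac\theta2\|(\mI-\mP)\vv\|^2\le\|\mC^{1/2}(\mI-\mP)\vv\|^2\le2\|\mC^{1/2}\vv\|^2+2\chi\theta\|\mP\vv\|^2.
\]
Hence $\theta\|\vv\|^2\le4\|\mC^{1/2}\vv\|^2+5\chi\theta\|\mP\vv\|^2$. Applying this to the columns of $\mU$ and then to those of $\mU^H\mP$ yields
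\[
\theta\|\mU\|_F^2\le4Q+5\chi\theta\|\mP\mU\|_F^2,\qquad
\theta\|\mP\mU\|_F^2\le4Q+5\chi\theta\|\mP\mU\mP\|_F^2.
\]
The first term of $Q$ gives $\theta\|\mP\mU\mP\|_F^2\le4Q$. Thus $\theta\|\mU\|_F^2\le124\chi^2Q$. Since $\cH^{-1}\cL(\mU)=\mU-\cH^{-1}(\mU\mC+\mC\mU)$, the operator norms induced by $\|\cdot\|_F$ satisfy
\begin{equation}\label{inv}
\|\cH^{-1}\|\le124\chi^2/\theta,\qquad\|\cH^{-1}\cL\|\le1+248\chi^3.
\end{equation}

\emph{Step 3: Complex perturbations.} For complex $\vx$ with $\|\vx-\vx^*\|_\infty<\delta$, the numbers $\mu$, $a_k$, and $a_k\omega_k$ are multiplied by $1+\alpha_0$, $1+\alpha_k$, and $1+\alpha_k'$, respectively. All the $\alpha$'s are holomorphic in $\vx$ and are $O(\delta)$. By \eqref{SC},
\[
\mR^{1/2}\mD(\vx)\mR^{1/2}=\mS(\mI+\mE)\mS,\qquad
\mR^{1/2}\mA(\vx)\mR^{1/2}=\mS+(1+\alpha_0)\mC+\cL(\mB),
\]
where
\begin{align*}
\mE&=\sum_k\alpha_k'\omega_k\mS^{-1}\vp_k\vp_k^H\mS^{-1},\\
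\mB&=2\alpha_0\mI+\sum_k(\alpha_k-\alpha_0)(\mS^{-1}\vp_k\vp_k^H+\vp_k\vp_k^H\mS^{-1}).
\end{align*}
Both matrices have Frobenius norm $O(K\delta)$, by \eqref{cancel}.

We seek $\mM(\vx)$ in the form $\mR^{-1/2}(\mS+\cL(\mU))\mR^{-1/2}$. Set $\mU_1=\mS^{-1}\cL(\mU)$ and $\mU_2=\cL(\mU)\mS^{-1}$. The entrywise formula for $\cL$ shows that $\mU_1+\mU_2=\mU$ and $\|\mU_1\|_F,\|\mU_2\|_F\le\|\mU\|_F$. Since $\mS+\cL(\mU)=\mS(\mI+\mU_1)=(\mI+\mU_2)\mS$, the factors $\mS$ cancel in
\[
\mY:=\mR^{1/2}\mM(\vx)\mD(\vx)^{-1}\mM(\vx)\mR^{1/2}=(\mI+\mU_2)(\mI+\mE)^{-1}(\mI+\mU_1).
\]
Equation \eqref{M} at $\vx$ now reads $\cL(\mU)+\mY\mC\mY=(1+\alpha_0)\mC+\cL(\mB)$. Equivalently,
\begin{equation}\label{fix}
\mU=\cH^{-1}\big[\cL(\mB)+\alpha_0\mC-\mathcal N(\mU)\big],
\end{equation}
where
\[
\mathcal N(\mU)=(\mY-\mI-\mU)\mC+\mC(\mY-\mI-\mU)+(\mY-\mI)\mC(\mY-\mI).
\]

Take $t=\sqrt c\,\chi^{-3}$, so that $K\delta=t^2$. On the ball $\|\mU\|_F\le t$, the matrix $\mY-\mI-\mU$ has Frobenius norm $O(t^2)$ and is $O(t)$-Lipschitz in $\mU$. Hence $\mathcal N$ has norm $O(\chi\theta t^2)$ and is $O(\chi\theta t)$-Lipschitz. Also, $\|\alpha_0\mC\|_F=O(\chi\theta t^2)$. By \eqref{inv}, the right-hand side of \eqref{fix} has norm $O(\chi^3t^2)=O(\sqrt c\,t)$ and is $O(\sqrt c)$-Lipschitz. For a small absolute constant $c$, it is a contraction of the ball, uniformly in $\vx$. Its iterates from $\mU=0$ are holomorphic in $\vx$ and converge uniformly, so the fixed point is holomorphic.

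For real $\vx$, all the iterates are Hermitian. Moreover, $\mS+s\cL(\mU)=\mS(\mI+s\mU_1)$ is nonsingular for $0\le s\le1$, so $\mM(\vx)\succ0$. It is therefore the solution in Lemma \ref{l1}.

\emph{Step 4: The objective.} The covariance extends holomorphically as
\[
\mR(\vx)=\mR^{1/2}\mY^{-1}\mR^{1/2}\oplus\sqrt{\beta/\mu(\vx)}\,\mI_{\cS^\perp},
\]
with $\|\mY\|,\|\mY^{-1}\|\le2$. Thus $\tr(\mR(\vx))$, $\tr(\mR(\vx)^{-1})$, and $T_k(\mR(\vx))$ have modulus at most twice their values at $\vx^*$. For real $\vx$,
\[
\sum_k\sqrt{a_k(\vx)\omega_k(\vx)}\re(\vh_k^H\vw_k(\vx))=\tr(\mD(\vx)\mM(\vx)^{-1})=\tr\big(\mS(\mI+\mU_1)\mY^{-1}\big).
\]
The last expression is holomorphic. By \eqref{SC} and \eqref{cancel}, its modulus is at most $4\tr(\mS)\le4(\mu+K\Gm)$. At $\vx^*$ we have $a_kT_k\le\Gm$ and $1\le\omega_k\le1+\Gm$, and the sensing term is at most $\mu\le e^\Lambda$. Substituting these expressions into \eqref{J} gives a holomorphic extension of modulus $O(e^\Lambda)$.

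\section{Proof of Theorem \ref{t1}}
\emph{Accuracy.} Take $\cA$ from Lemma \ref{l2}(b). If it is empty, the first candidate has score at most $U^*+\epsilon/2$. Otherwise, let $\cQ$ be a cube containing $\vx^*$, with center $\vx_0$. For $\vx\in\cQ$, Lemma \ref{l3} shows that $z\mapsto\Psi_\cA(\vx_0+z(\vx-\vx_0))$ is holomorphic and $O(e^\Lambda)$ on $|z|\le2$. By Cauchy's estimate, the Taylor polynomial $\pi_0$ of total degree $d$ at $\vx_0$ has error $O(e^\Lambda2^{-d})$ on $\cQ$. Since $\epsilon\ge e^{-\Lambda}$, this error is at most $\eta$ if $c'$ is large enough.

So $\pi_0$ is within $2\eta$ of the samples, and so is the best fit $\pi$. Hence $g=\pi-\pi_0$ satisfies $|g|\le4\eta$ on the grid. Rescale $\cQ$ to $[-1,1]^n$. Markov's inequality for polynomials bounds each partial derivative of $g$ by $d^2\max_\cQ|g|$. Every point is within $1/(2nd^2)$ of a grid point in each coordinate. It follows that $\max_\cQ|g|\le4\eta+\frac12\max_\cQ|g|$, and so $|\pi-\Psi_\cA|\le9\eta$ on $\cQ$.

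The candidate from $\cQ$ thus satisfies $\Psi_\cA(\hat\vx)\le U_\cA+19\eta$. Comparing approximate scores loses at most $2\eta$, and recovering the beamformers loses at most $\eta$. By \eqref{upper}, the output has value at most $U^*+\epsilon/2+22\eta<U^*+\epsilon$.

\emph{Cost.} There are fewer than $2^K$ sets $\cA$, at most $(O(\Lambda/\delta))^n$ cubes per set, and $(2nd^2+1)^n$ samples per cube. Since $n\le2K+1$, the product is $(K\kappa\Lambda)^{O(K)}$. Both $\Lambda$ and $\log(1/\delta)$ are $O(\ell)$, so each sample costs $\ell^{O(1)}$ by Appendix A. Each linear program has size $(K\Lambda)^{O(K)}\ell^{O(1)}$, and its solution time and the bit length of $\pi$ obey a bound of the same form.

For line 5, bisection with Fact \ref{f1} finds a rational $v$ with $\min_\cQ\pi\le v\le\min_\cQ\pi+\eta/2$. We then repeatedly halve the cube along the coordinates, always keeping a half that meets $\{\pi\le v\}$. We stop when $\pi$ varies by at most $\eta/2$ on the remaining box, and take its center. The number of decisions is polynomial in $\ell$, $d$, and the size of $\pi$. Each involves $O(n)$ inequalities of degree at most $d$. Lines 5 and 6 therefore cost $(K\Lambda)^{O(K)}\ell^{O(1)}$ per cube, which proves the theorem.

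\section{Proof of Theorem \ref{t2}}
Fix a nonempty $\cA$ with $|\cA|\le r^2$, and let the columns of $\mH_0$ be a basis of $\cS$ chosen among the channels. Introduce a square matrix variable $\mZ$ with $\mZ^H\mH_0^H\mH_0\mZ=\mI$, and express operators on $\cS$ in the orthonormal basis $\mH_0\mZ$. Write $\mM={\bf V}{\bf V}^H$ with ${\bf V}{\bf V}'=\mI$. Write each of $\sqrt{a_k}$, $\sqrt{\omega_k}$, and $\sqrt{\beta/\mu}$ as $z^2$ with real variables satisfying $zz'=1$. Add variables for the other inverses that occur. The block on $\cS^\perp$ enters only through one scalar and its dimension.

Conditions \eqref{match}, \eqref{M}, \eqref{sol}, \eqref{mu}, and $\tr(\mR)=1$ then become rational polynomial equations of bounded degree in $O(r^2)$ real variables. The inequalities in \eqref{match} hold automatically by \eqref{sol}. Summing squares and clearing denominators gives one polynomial of bounded degree with coefficients of $\ell^{O(1)}$ bits. Let $\mathcal Z_\cA$ be its real zero set. Each point of $\mathcal Z_\cA$ determines a point of $\cC$ by a polynomial map.

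Consider a smooth curve in $\mathcal Z_\cA$, and an interior time $t_0$. Along the curve, $F=J$ by \eqref{match}. At $t_0$, the partial derivatives of $J$ in $a_k$ and $\omega_k$ vanish, because these parameters minimize $J$ for the current $(\mR,\mW)$. By \eqref{mu} and $\tr(\mR)=1$, the gradient of $J$ in $(\mR,\mW)$ equals that of $G$ with the parameters frozen at $t_0$. The curve $(\mR(t),\mW(t))$ stays in $\cC$, and by Lemma \ref{l1} it minimizes this $G$ at $t_0$. Hence $dF/dt=0$ at $t_0$.

A real algebraic set is a finite union of connected smooth manifolds \cite[Chapter 5]{bpr}. So $F$ takes finitely many values on $\mathcal Z_\cA$, and by continuity it is constant on each connected component. By Lemma \ref{l2}(a) and (c), either $F(\mI,0)=U^*$, or $F=U^*$ at a point found by Fact \ref{f2}. The output is therefore $\epsilon$-optimal.

Univariate root refinement approximates each such point to $p$ bits in time $2^{O(r^2)}(\ell+p)^{O(1)}$ \cite[Chapter 10]{bpr}. The arguments of the logarithms in $F$ lie in $[1/(1+\Gm),1]$, so each set $\cA$ costs $2^{O(r^2)}\ell^{O(1)}$. The number of sets is at most $2^{r^2}$ if $K\le r^2$, and at most $(eK/r^2)^{r^2}$ otherwise. This proves the main bound. The others follow from $r\le\min\{K,N_t\}$, $K\le\ell$, and $r^2\log(2+K/r^2)\le r^2+K$.

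\section{Proof of Theorem \ref{t3}}
Subset Sum with $n$ positive integers and a target, all of $O(n)$ bits, is NP-hard. Under the ETH, it has no $O(2^{cn})$ algorithm for some $c>0$. This follows from the sparsification lemma \cite{ipz} and the textbook reduction from 3-SAT \cite[Section 34.5.5]{clrs}.

\emph{Step 1: Construction.} Choose an integer $q\ge3$ and put $m=\binom q2$. Divide the items into $m$ possibly empty blocks of size at most $\lceil n/m\rceil$, indexed by the pairs $\{i,j\}\subset[q]$. For each block, list its subset sums, each increased by one. Let $c_0$ be the target plus $m$, and discard listed numbers above $c_0$. The instance is solvable if and only if one number can be chosen from each list so that the total is $c_0$.

Let $N_t=q+1$, with standard basis $\ve_0,\dots,\ve_q$. Create one user for each listed number and $2q$ auxiliary users, so that $m\le K\le m2^{\lceil n/m\rceil}+2q$. Let $B$ be the larger of $K+c_0+q$ and a sufficiently large absolute integer constant. Put $\Omega=B^{12}$ and $t=B^{-80}$. To a number $c_k$ in the list of $\{i,j\}$, and to the auxiliary users $i\pm$ with $i\in[q]$, assign
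\[
\vf_k=\ve_i+\ve_j+\sqrt{c_k}\,\ve_0,\qquad \vf_{i\pm}=\Omega\ve_i\pm\ve_0.
\]
Define
\[
\mSig=c_0\ve_0\ve_0^H+\sum_{1\le i<j\le q}(\ve_i+\ve_j)(\ve_i+\ve_j)^H+\sum_{i\in[q]}\vf_{i+}\vf_{i+}^H.
\]
Then $\mSig\succeq\mI$ and $\|\mSig\|=O(B^{25})$. For distinct $i,j\in[q]$,
\begin{equation}\label{entries}
\Sigma_{ij}=1,\qquad\Sigma_{ii}=q-1+\Omega^2,\qquad\Sigma_{i0}=\Omega,\qquad\Sigma_{00}=c_0+q.
\end{equation}
For every user, let $\vg_k=\mSig^{-1/2}\vf_k$ and $\xi_k=\|\vg_k\|^2$. The matrix $\mSig^{-1/2}$ maps $\sqrt{c_0}\ve_0$, $\ve_i+\ve_j$, and $\vf_{i+}$ into the unit ball, so $\xi_k\le9$. Also, $1\le|\ve_0^H\vf_k|^2\le\Sigma_{00}\xi_k$, so $\xi_k\ge1/B$. With $t_k=t-t^2\xi_k/2$, the beamforming instance is
\[
\vh_k=\sqrt{\frac{t_k}{(1-t_k)\xi_k}}\,\vg_k,\qquad\sigma_C^2=1,\qquad P_T=N_t,\qquad\rho=t^{-8},\qquad\epsilon=t^3.
\]
We analyze these exact channels. Rounding their entries within $t^4$ makes them rational and changes the objective by $O(t^3)$ at every feasible point. In both cases $\Gm=O(Bt)\le1$. The rounded instance is constructed in time polynomial in $K$ and $n$.

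\emph{Step 2: The covariance is nearly isotropic.} Let $V$ be the largest sum rate subject to $\mR=\mI$. Clearly $U^*\le\rho N_t-V$. An optimal covariance has trace $N_t$, and its eigenvalues satisfy
\[
\sum_i(\lambda_i-1)^2/\lambda_i=\tr(\mR^{-1})-N_t\le K/\rho.
\]
Hence $\|\mR-\mI\|\le Bt^4$. The point $(\mI,\mW/\sqrt{1+Bt^4})$ lies in $\cC$, and its sum rate differs from that of $(\mR,\mW)$ by $O(KBt^4)$. Therefore
\begin{equation}\label{UV}
U^*=\rho N_t-V+O(t^3).
\end{equation}

Now let $\mR=\mI\succeq\mW\mW^H$, and put $y_k=|\vg_k^H\vw_k|^2/\xi_k^2$. The projection of $\vw_k$ onto $\vg_k$ has squared norm $\xi_ky_k\le1$, so $\Delta:=N_t-\sum_k\xi_ky_k\ge0$. The sum rate equals
\begin{equation}\label{rate}
-\sum_k\log(1-t_k\xi_ky_k)=tN_t-t\Delta-\frac{t^2}2\sum_k\xi_k^2y_k(1-y_k)+O(N_tt^3).
\end{equation}

\emph{Step 3: A solution gives a large rate.} Suppose the Subset Sum instance is solvable. Let $y_k=1$ for the chosen numbers and $y_k=0$ for the other listed numbers. Let $y_{i-}$ be $1/(2\Omega)$ times the sum of $\sqrt{c_k}$ over the chosen numbers whose pair contains $i$, and let $y_{i+}=1-y_{i-}$. Then $0\le y_{i-}\le B^{-10}$. Comparison with \eqref{entries} gives $\sum_ky_k\vf_k\vf_k^H=\mSig$. So the beamformers $\vw_k=\sqrt{y_k}\vg_k$ satisfy $\mW\mW^H=\mI$ and $\Delta=0$. By \eqref{rate},
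\begin{equation}\label{yes}
V\ge tN_t-O(t^2B^{-9}).
\end{equation}

\emph{Step 4: A large rate gives a solution.} Suppose $V\ge tN_t-t^2B^{-8}$, and take $\mW$ attaining $V$. Since $\sum_k\xi_k^2y_k(1-y_k)\ge-\sum_k(\xi_ky_k)^2\ge-N_t$, equation \eqref{rate} gives
\begin{equation}\label{small}
\Delta=O(Bt),\qquad\sum_k\xi_k^2y_k(1-y_k)\le3B^{-8}.
\end{equation}
Let $\mW_0$ consist of the projections of the $\vw_k$ onto the respective $\vg_k$. Then
\[
\|\mW-\mW_0\|_F^2+\tr(\mI-\mW\mW^H)=\Delta,
\]
so $\|\mW_0\mW_0^H-\mI\|=O(\sqrt\Delta)$. As $\mW_0\mW_0^H=\sum_ky_k\vg_k\vg_k^H$, we obtain
\[
\Big\|\sum_ky_k\vf_k\vf_k^H-\mSig\Big\|=O(B^{25}\sqrt{Bt})\le B^{-12}.
\]
Compare this with \eqref{entries}. By the $(i,j)$ entries, the $y_k$ in each list sum to $1$ within $B^{-12}$. By the $(i,i)$ entries, the same holds for $y_{i+}+y_{i-}$. By the $(0,0)$ entry, the sum of $c_ky_k$ over all listed numbers is $c_0+O(B^{-11})$.

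In particular, every $y_k\le1+B^{-12}$, so each term of the sum in \eqref{small} is at least $-O(B^{-12})$. Each term is therefore $O(B^{-8})$ in modulus. Since $\xi_k\ge1/B$, every $y_k$ is within $O(B^{-6})$ of $0$ or $1$. After rounding, the list sums and $\sum_kc_ky_k$ are integers within $O(B^{-4})$ of $1$ and $c_0$, respectively. They must equal these values, so the Subset Sum instance is solvable.

\emph{Step 5: Running times.} By \eqref{UV}, \eqref{yes}, and Step 4, solvable instances have $U^*\le(\rho-t)N_t+t^2B^{-8}/4$, and unsolvable ones have $U^*\ge(\rho-t)N_t+3t^2B^{-8}/4$. The gap is much larger than $\epsilon=t^3$ and the rounding error. Evaluating an $\epsilon$-optimal solution within $\epsilon$ thus decides Subset Sum.

First take the least $q\ge3$ with $m\ge n$. Then $K=\Theta(n)$, $N_t^2=\Theta(n)$, $\kappa\le2$, $\Lambda=O(n)$, and $\ell=n^{O(1)}$. This proves NP-hardness. An algorithm as in (a) or (b) would solve Subset Sum in time $2^{o(n)}$, contradicting the ETH.

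For (c), fix $q$ and let $n$ grow. Both $\ell$ and the construction time are at most $2^{O(n/q^2)}(qn)^{O(1)}$. Given any $c>0$, an algorithm as in (c) would solve Subset Sum in time $O(2^{cn})$ once $q$ is a sufficiently large constant. This again contradicts the ETH.

\begin{thebibliography}{99}
\bibitem{crb} F. Liu, Y.-F. Liu, A. Li, C. Masouros, and Y. C. Eldar, ``Cram\'er-Rao bound optimization for joint radar-communication beamforming,'' \emph{IEEE Trans. Signal Process.}, vol. 70, 2022.
\bibitem{wu} J. Wu, Z. Wang, Y.-F. Liu, and F. Liu, ``Efficient global algorithms for transmit beamforming design in ISAC systems,'' arXiv:2404.00055, 2024.
\bibitem{lzc} L. Liu, R. Zhang, and K.-C. Chua, ``Achieving global optimality for weighted sum-rate maximization in the $K$-user Gaussian interference channel with multiple antennas,'' arXiv:1202.2231, 2012.
\bibitem{rossi} M. Rossi, A. M. Tulino, O. Simeone, and A. M. Haimovich, ``Non-convex utility maximization in Gaussian MISO broadcast and interference channels,'' arXiv:1105.0190, 2011.
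\bibitem{mmp} B. Matthiesen, C. Hellings, E. A. Jorswieck, and W. Utschick, ``Mixed monotonic programming for fast global optimization,'' arXiv:1910.07853, 2019.
\bibitem{vavasis} S. A. Vavasis, ``Approximation algorithms for indefinite quadratic programming,'' \emph{Math. Program.}, vol. 57, 1992.
\bibitem{fang} T. Fang, M. Ma, M. Juntti, N. Shlezinger, A. L. Swindlehurst, and N. T. Nguyen, ``Optimal ISAC beamforming structure and efficient algorithms for sum rate and CRLB balancing,'' arXiv:2503.09489, 2025.
\bibitem{zhao} X. Zhao, M. Li, Y.-F. Liu, Q. Shi, and A. M.-C. So, ``Optimal low-dimensional structures of ISAC beamforming: Theory and efficient algorithms,'' arXiv:2602.07502, 2026.
\bibitem{luo} Z.-Q. Luo and S. Zhang, ``Dynamic spectrum management: Complexity and duality,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 2, 2008.
\bibitem{chris} S. S. Christensen, R. Agarwal, E. de Carvalho, and J. M. Cioffi, ``Weighted sum-rate maximization using weighted MMSE for MIMO-BC beamforming design,'' \emph{IEEE Trans. Wireless Commun.}, vol. 7, 2008.
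\bibitem{shi} Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, ``An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel,'' \emph{IEEE Trans. Signal Process.}, vol. 59, 2011.
\bibitem{shao} M. Shao, W.-K. Ma, Y.-F. Liu, and M. Xu, ``First-order methods for multiuser MISO sum-rate maximization: Part I,'' arXiv:2612.45883, 2026.
\bibitem{bbo} E. Bj\"ornson, M. Bengtsson, and B. Ottersten, ``Optimal multiuser transmit beamforming: A difficult problem with a simple solution structure,'' arXiv:1404.0408, 2014.
\bibitem{attiah} K. M. Attiah and W. Yu, ``Uplink-downlink duality for beamforming in integrated sensing and communications,'' arXiv:2509.13661, 2025.
\bibitem{rwmmse} X. Zhao, S. Lu, Q. Shi, and Z.-Q. Luo, ``Rethinking WMMSE: Can its complexity scale linearly with the number of BS antennas?'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023.
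\bibitem{renegar} J. Renegar, ``On the computational complexity and geometry of the first-order theory of the reals, Part I,'' \emph{J. Symbolic Comput.}, vol. 13, 1992.
\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{sst} M. Safey El Din, G. Scholten, and E. Tr\'elat, ``Probabilistic algorithm for computing all local minimizers of Morse functions on a compact domain,'' preprint, 2025.
\bibitem{davies} E. B. Davies, ``Information and quantum measurement,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{sahni} S. Sahni, ``Computationally related problems,'' \emph{SIAM J. Comput.}, vol. 3, 1974.
\bibitem{pw} M. P\u{a}tra\c{s}cu and R. Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. SODA}, 2010.
\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.
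\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{clrs} T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, \emph{Introduction to Algorithms}, 3rd ed. MIT Press, 2009.
\end{thebibliography}
\end{document}
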